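\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fGIG}{\mathrm{fGIG}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\dd}{\mathrm d}

\begin{document}
\title{A direct proof of the extended Matsumoto--Yor property\\ for free GIG distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nasu and Sakuma showed that a rational map with two parameters $\alpha,\beta>0$ preserves freeness for suitably matched free generalized inverse Gaussian distributions. We give an elementary proof of their theorem, for its whole range of parameters, without random matrices. The hypothesis is equivalent to a free integration by parts formula. After two linear substitutions and two inversions, this formula becomes symmetric in $\alpha$ and $\beta$. Undoing the four steps with the two parameters exchanged gives the conclusion.
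\end{abstract}

\section{Introduction}

For independent generalized inverse Gaussian (GIG) and gamma variables $X$ and $Y$ with matching parameters, $(X+Y)^{-1}$ is independent of $X^{-1}-(X+Y)^{-1}$ \citep{MatsumotoYor,LetacWesolowski2000}. A version for two GIG variables, depending on parameters $\alpha$ and $\beta$, is due to \citet{CroydonSasada}, and \citet{LetacWesolowski2024} carried it over to matrices. The free analogue of the first property was obtained by \citet{Szpojankowski}, and that of the second by \citet{NasuSakuma}.

The argument of Nasu and Sakuma, the only earlier proof of their theorem known to us, is a passage to the limit in the matrix result. Besides that result, it needs the almost sure limits of the spectral measure and of both extreme eigenvalues of GIG matrices \citep{Feral}, and almost sure asymptotic freeness for orthogonally invariant matrices \citep{CollinsSniady}.

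We prove the same theorem without any of these results, working with the given operators. The tool is the free integration by parts formula that defines the conjugate variables of \citet{Voiculescu1998}. We need three facts about it, which are standard in nature and are proved below from the definition. The main observation is Proposition~\ref{prop:symmetry}: the conjugate variables of the ordinary Matsumoto--Yor transform of the input pair are symmetric in $\alpha$ and $\beta$. A short final section notes that the case $\beta=0$ of the computation gives the free Matsumoto--Yor property for rates $\lambda>1$.

\section{The freeness-preserving property}

Throughout, $\mathcal A$ is a $C^*$-algebra with unit $I$ and faithful tracial state $\varphi$; see \citet{NicaSpeicher} for the basic notions. Given $\kappa\in\mathbb R$ and $p,q>0$, let $0<a<b$ be the unique solution of
\begin{equation}\label{eq:endpoints}
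 1-\kappa+p\sqrt{ab}-\frac{q(a+b)}{2ab}=0,\qquad
 1+\kappa+\frac q{\sqrt{ab}}-\frac{p(a+b)}2=0.
\end{equation}
Then $\fGIG(\kappa,p,q)$ is the probability measure on $[a,b]$ with density
\begin{equation}\label{eq:fgig}
 \rho(t)=\frac1{2\pi}\sqrt{(t-a)(b-t)}\left(\frac pt+\frac q{\sqrt{ab}\,t^2}\right).
\end{equation}
By faithfulness, a self-adjoint element $X$ with this law is positive and invertible. The substitution $t\mapsto1/t$ in \eqref{eq:fgig} shows that
\begin{equation}\label{eq:reciprocal}
 X\sim\fGIG(\kappa,p,q)\quad\Longrightarrow\quad X^{-1}\sim\fGIG(-\kappa,q,p);
\end{equation}
see \citet[Definition~2.1 and Proposition~2.11]{HasebeSzpojankowski}.

Given $\alpha,\beta>0$ and positive invertible $X,Y\in\mathcal A$, define
\begin{equation}\label{eq:map}
 S=\alpha X+Y,\qquad
 U=\frac\beta\alpha Y^{-1}+\Bigl(1-\frac\beta\alpha\Bigr)S^{-1},\qquad
 V=X^{-1}+(\beta-\alpha)S^{-1}.
\end{equation}
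Since $Y^{-1}\ge S^{-1}$ and $X^{-1}\ge\alpha S^{-1}$, we have $U\ge S^{-1}$ and $V\ge\beta S^{-1}$. Hence $U$ and $V$ are positive and invertible too.

\begin{theorem}[{\citealp[Theorem~2.1]{NasuSakuma}}]\label{thm:main}
Fix $\lambda\in\mathbb R$ and $\alpha,\beta,\gamma_1,\gamma_2>0$. Suppose that $X,Y\in\mathcal A$ are self-adjoint and free, and that
\begin{equation}\label{eq:input}
 X\sim\fGIG(-\lambda,\alpha\gamma_1,\gamma_2),\qquad
 Y\sim\fGIG(\lambda,\gamma_1,\beta\gamma_2).
\end{equation}
Then the elements $U,V$ of \eqref{eq:map} are free, and
\begin{equation}\label{eq:output}
 U\sim\fGIG(-\lambda,\alpha\gamma_2,\gamma_1),\qquad
 V\sim\fGIG(\lambda,\gamma_2,\beta\gamma_1).
\end{equation}
\end{theorem}

\section{Proof by integration by parts}

For a word $w$ in noncommuting letters $x,y$, put $\partial_xw=\sum_{w=uxv}u\otimes v$, with one term for each occurrence of $x$. Extend $\partial_x$ linearly to $\mathbb C\langle x,y\rangle$ and define $\partial_y$ likewise. Let $A,B\in\mathcal A$ be self-adjoint. We call a pair $(\xi,\eta)\in\mathcal A^2$ \emph{conjugate} to $(A,B)$ if
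\begin{equation}\label{eq:conjugate}
 \varphi(\xi f)=(\varphi\otimes\varphi)(\partial_xf),\qquad
 \varphi(\eta f)=(\varphi\otimes\varphi)(\partial_yf)
 \qquad\text{for all }f\in\mathbb C\langle x,y\rangle,
\end{equation}
where polynomials under $\varphi$ are evaluated at $(A,B)$. We call $\xi$ conjugate to $A$ if the first identity holds for $f\in\mathbb C[x]$.

The first lemma expresses the free GIG law in these terms. It uses the familiar quadratic equation for the Cauchy transform of an equilibrium measure; the explicit transform goes back to \citet{Feral}. Set
\[
 h_{\kappa,p,q}(t)=p+\frac{1-\kappa}t-\frac q{t^2}.
\]

\begin{lemma}\label{lem:law}
Let $A$ be positive and invertible, $\kappa\in\mathbb R$ and $p,q>0$. Then $A\sim\fGIG(\kappa,p,q)$ if and only if $h_{\kappa,p,q}(A)$ is conjugate to $A$.
\end{lemma}

\begin{proof}
Write $h=h_{\kappa,p,q}$, let $\mu$ be the law of $A$, and put
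\[
 G(z)=\int\frac{\dd\mu(t)}{z-t},\qquad H(z)=\int\frac{h(t)\,\dd\mu(t)}{z-t}.
\]
Comparing coefficients at infinity, we see that $h(A)$ is conjugate to $A$ exactly when $H=G^2$. In any case, there are constants $c_1,c_2$ with
\begin{equation}\label{eq:difference}
 hG-H=\int\frac{h(z)-h(t)}{z-t}\,\dd\mu(t)=\frac{c_1}z+\frac{c_2}{z^2}.
\end{equation}

Suppose that $\mu=\fGIG(\kappa,p,q)$. On $\mathbb C\setminus[a,b]$ consider
\[
 F(z)=\left(\frac pz+\frac q{\sqrt{ab}\,z^2}\right)\sqrt{(z-a)(z-b)},
\]
where the root is asymptotic to $z$ at infinity. Near $0$ the root equals $-\sqrt{ab}\,\bigl(1-\frac{a+b}{2ab}z+O(z^2)\bigr)$, so $h-F$ is regular at $0$ by the first equation in \eqref{eq:endpoints}. Thus $(h-F)/2$ is bounded and analytic off $[a,b]$, vanishes at infinity, and has jump $-2\pi i\rho$ across $[a,b]$. By Cauchy's formula it equals $G$. Hence $G^2-H=(F^2-h^2)/4+(hG-H)$ is a Laurent polynomial. It is regular at $0$ and vanishes at infinity, so it is zero.

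Conversely, suppose that $H=G^2$. Then \eqref{eq:difference} reads $hG-G^2=p/z+c_2/z^2$, where $c_1=p$ follows by letting $z\to\infty$. The Cauchy transform $\widetilde G$ of $\fGIG(\kappa,p,q)$ satisfies the same equation with some constant $\tilde c_2$. Subtraction gives
\[
 (G-\widetilde G)(h-G-\widetilde G)=(c_2-\tilde c_2)/z^2 .
\]
On $(-\infty,0)$ the second factor is real and continuous, with limit $p>0$ at $-\infty$ and limit $-\infty$ at $0$. It therefore has a zero, which forces $c_2=\tilde c_2$. Then $G=\widetilde G$ near infinity, and the two laws agree.
\end{proof}

The second lemma expresses freeness. It is a special case of results of \citet{Voiculescu1998,Voiculescu1999}; see also \citet[Section~4.3]{NSS}. The commutator in its proof comes from Voiculescu's liberation gradient.

\begin{lemma}\label{lem:free}
Let $A,B$ be positive and invertible, and let $g,h$ be continuous on $(0,\infty)$. The following are equivalent.
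\begin{enumerate}
\item[(i)] $A$ and $B$ are free, $g(A)$ is conjugate to $A$, and $h(B)$ is conjugate to $B$.
\item[(ii)] $(g(A),h(B))$ is conjugate to $(A,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (i). By symmetry, we need only the first identity in \eqref{eq:conjugate}, and it holds for $f\in\mathbb C[x]$. By linearity, it remains to treat $f=f_1\cdots f_n$, where the $f_j$ are centered polynomials in $x$ and in $y$ alternately, and at least one is in $y$. If such a product begins with a factor in $y$, then its trace remains zero after left multiplication by any function of $A$: split that function into a constant and a centered part, and use freeness. The same holds on the right. Therefore $\varphi(g(A)f)=0$. Also, $(\varphi\otimes\varphi)(\partial_xf)$ is a linear combination of terms
\[
 \varphi(f_1\cdots f_{j-1}x^k)\,\varphi(x^lf_{j+1}\cdots f_n),\qquad f_j\in\mathbb C[x],
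\]
and each of these vanishes because $f_j$ has a neighbor in $\mathbb C[y]$.

Assume (ii). Only freeness needs proof. Let $w=xw'$ be a word ending in $y$. Since $g(A)$ commutes with $A$, traciality gives $\varphi\bigl(g(A)(xw-wx)\bigr)=0$. By \eqref{eq:conjugate}, $\varphi\otimes\varphi$ thus annihilates
\[
 \partial_x(xw-wx)=1\otimes w-w\otimes1+\sum_{w=uxv}(xu\otimes v-u\otimes vx).
\]
Separating the term with $u=1$, we obtain
\[
 \varphi(w)=\varphi(x)\varphi(w')+\sum_{w=uxv,\ u\ne1}\bigl(\varphi(xu)\varphi(v)-\varphi(u)\varphi(vx)\bigr).
\]
Every word on the right is shorter than $w$. Each word containing both letters is a cyclic shift of some such $w$, so this recursion determines all mixed moments from the laws of $A$ and $B$. By the first part, a free pair with these laws obeys the same recursion. Hence $A$ and $B$ are free.
\end{proof}

The third lemma consists of two instances of the chain rule. For a general change of variables formula, see \citet[Lemma~3.1]{GuionnetShlyakhtenko}.

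\begin{lemma}\label{lem:change}
Let $A,B$ be self-adjoint and $c\in\mathbb R$. The following are equivalent, where in \textup{(iii)} we assume that $A$ is positive and invertible.
\begin{enumerate}
\item[(i)] $(\xi,\eta)$ is conjugate to $(A,B)$.
\item[(ii)] $(\xi-c\eta,\eta)$ is conjugate to $(A,B+cA)$.
\item[(iii)] $(2A-A\xi A,\eta)$ is conjugate to $(A^{-1},B)$.
\end{enumerate}
The same is true with the roles of the two coordinates exchanged.
\end{lemma}

\begin{proof}
The passage from (i) to (ii) is undone by using $-c$, and the passage from (i) to (iii) is its own inverse. So we assume (i) and derive the other two statements.

The derivatives $\partial_x$ and $\partial_y$ of $f(x,y+cx)$ are $\partial_xf+c\,\partial_yf$ and $\partial_yf$, evaluated at $(x,y+cx)$. This gives (ii).

For (iii), take $\varepsilon>0$ with $\|I-\varepsilon A\|<1$ and put $r_n(x)=\varepsilon\sum_{k=0}^n(1-\varepsilon x)^k$. Then
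\[
 r_n(A)\to A^{-1},\qquad
 (\partial_xr_n)(A)=-\varepsilon^2\sum_{j+k<n}(I-\varepsilon A)^j\otimes(I-\varepsilon A)^k\to-A^{-1}\otimes A^{-1},
\]
and both series converge absolutely. Given $f$, write $W=f(A^{-1},B)$ and $(\partial_xf)(A^{-1},B)=\sum_iu_i\otimes v_i$. Apply the first identity in \eqref{eq:conjugate} to $xf(r_n(x),y)x$ and let $n\to\infty$:
\[
 \varphi(\xi AWA)=\varphi(WA)+\varphi(AW)-\sum_i\varphi(Au_iA^{-1})\,\varphi(A^{-1}v_iA).
\]
By traciality, this says $\varphi\bigl((2A-A\xi A)W\bigr)=\sum_i\varphi(u_i)\varphi(v_i)$, as required. The identity for $\eta$ is the limit of the second identity in \eqref{eq:conjugate} applied to $f(r_n(x),y)$.
\end{proof}

We can now put the hypothesis of the theorem in a symmetric form.

\begin{proposition}\label{prop:symmetry}
Let $\lambda\in\mathbb R$ and $\alpha,\beta,\gamma_1,\gamma_2>0$. For positive invertible $X,Y$, put
\[
 T=(\alpha X+Y)^{-1},\qquad Z=X^{-1}-\alpha T=X^{-1}YT.
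\]
Then $X,Y$ are free with the laws \eqref{eq:input} if and only if $(\zeta,\theta)$ is conjugate to $(Z,T)$, where
\begin{equation}\label{eq:symmetric}
 \begin{aligned}
 \zeta&=(1-\lambda)Z^{-1}+\gamma_2\bigl(I-\alpha\beta Z^{-1}T^2Z^{-1}\bigr),\\
 \theta&=(1+\lambda)T^{-1}-\gamma_1T^{-2}+\gamma_2\bigl((\alpha+\beta)I+\alpha\beta(TZ^{-1}+Z^{-1}T)\bigr).
 \end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:law} and~\ref{lem:free}, the first condition means that the pair
\[
 \xi=\alpha\gamma_1I+(1+\lambda)X^{-1}-\gamma_2X^{-2},\qquad
 \eta=\gamma_1I+(1-\lambda)Y^{-1}-\beta\gamma_2Y^{-2}
\]
is conjugate to $(X,Y)$. With $S=\alpha X+Y$, apply Lemma~\ref{lem:change} along the chain
\[
 (X,Y)\longrightarrow(X,S)\longrightarrow(X^{-1},S)\longrightarrow(X^{-1},T)\longrightarrow(Z,T).
\]
An equivalent condition is that the pair
\[
 \zeta'=2X-X(\xi-\alpha\eta)X,\qquad \theta'=2S-S\eta S+\alpha\zeta'
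\]
is conjugate to $(Z,T)$. To compute this pair, put $R=Y^{-1}X=TZ^{-1}$. Then
\[
 Z^{-1}=SR=X+\alpha XY^{-1}X,\qquad Y^{-1}S=I+\alpha R,\qquad SY^{-1}S=S+\alpha Z^{-1};
\]
the first of these is Hua's identity. Consequently,
\begin{align*}
 \zeta'&=(1-\lambda)(X+\alpha XY^{-1}X)+\gamma_2(I-\alpha\beta XY^{-2}X)\\
 &=(1-\lambda)Z^{-1}+\gamma_2(I-\alpha\beta R^*R)=\zeta,\\
 \theta'&=2S-\gamma_1S^2-(1-\lambda)(S+\alpha Z^{-1})+\beta\gamma_2(I+\alpha R)^*(I+\alpha R)+\alpha\zeta\\
 &=(1+\lambda)S-\gamma_1S^2+\gamma_2\bigl((\alpha+\beta)I+\alpha\beta(R+R^*)\bigr)=\theta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From \eqref{eq:map} we get $US=Y^{-1}(\beta X+Y)$ and $VS=X^{-1}(\beta X+Y)$. Thus $U^{-1}=S(\beta X+Y)^{-1}Y$ and $V^{-1}=S(\beta X+Y)^{-1}X$. Together with the definition of $V$, this yields
\begin{equation}\label{eq:exchange}
 (\beta V^{-1}+U^{-1})^{-1}=T,\qquad V-\beta T=Z.
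\end{equation}
So $(Z,T)$ arises from $(V^{-1},U^{-1})$ and $\beta$ exactly as it does from $(X,Y)$ and $\alpha$.

By Proposition~\ref{prop:symmetry}, the pair \eqref{eq:symmetric} is conjugate to $(Z,T)$. The expressions in \eqref{eq:symmetric} involve $\alpha$ and $\beta$ only through $\alpha+\beta$ and $\alpha\beta$. We may therefore apply the reverse implication of the proposition to $(V^{-1},U^{-1})$, with $\alpha$ and $\beta$ exchanged. It shows that $V^{-1}$ and $U^{-1}$ are free, with
\[
 V^{-1}\sim\fGIG(-\lambda,\beta\gamma_1,\gamma_2),\qquad
 U^{-1}\sim\fGIG(\lambda,\gamma_1,\alpha\gamma_2).
\]
Freeness passes to the generated $C^*$-algebras, so $U$ and $V$ are free, and \eqref{eq:reciprocal} gives \eqref{eq:output}.
\end{proof}

\begin{remark}
The first identity in \eqref{eq:exchange} is a known conservation law of the map; see \citet[Section~4.1]{LetacWesolowski2024} for scalars and \citet[Section~2.5]{LetacPiccioniWesolowski} for matrices. Faithfulness of $\varphi$ served only to make $X$ and $Y$ positive and invertible. If this is assumed instead, the proof works for any tracial state, which covers the variant in \citet[Remark~3.2]{NasuSakuma}.
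\end{remark}

\section{The free Matsumoto--Yor property}

For $q=0$ and $\kappa>1$, the equations \eqref{eq:endpoints} give $a,b=(\sqrt\kappa\mp1)^2/p$, and \eqref{eq:fgig} is the density of the free Poisson law $\FP(\kappa,1/p)$ with rate $\kappa$ and scale $1/p$. Lemma~\ref{lem:law} remains valid in this case. The first half of its proof is unchanged, and in the second half $c_2=\tilde c_2=0$ follows directly from \eqref{eq:difference}. Hence Proposition~\ref{prop:symmetry} also holds for $\beta=0$, provided that $\lambda>1$.

Let $\lambda>1$, and let $X\sim\fGIG(-\lambda,\gamma_1,\gamma_2)$ and $Y\sim\FP(\lambda,1/\gamma_1)$ be free. For $\alpha=1$ and $\beta=0$, the mixed terms in \eqref{eq:symmetric} disappear, leaving
\[
 \zeta=h_{\lambda,\gamma_2,0}(Z),\qquad\theta=h_{-\lambda,\gamma_2,\gamma_1}(T).
\]
By Lemmas~\ref{lem:free} and~\ref{lem:law}, the positive invertible elements $T=(X+Y)^{-1}$ and $Z=X^{-1}-(X+Y)^{-1}$ are free, with laws $\fGIG(-\lambda,\gamma_2,\gamma_1)$ and $\FP(\lambda,1/\gamma_2)$. This recovers \citet[Theorem~3.3]{Szpojankowski}. The extension of that result to $0<\lambda\le1$ in \citet[Proposition~4.1]{NasuSakuma} is separate from Theorem~\ref{thm:main}. There $Y$ is not invertible, and we do not reprove it.

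\end{document}
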